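# Projection on the intersection of convex sets: the best rate of convergence for almost every point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the projection of a typical point onto an intersection of closed convex sets can be computed from projections onto the individual sets. Suppose that the sets have a common interior point and $C^{1,\alpha}$ boundaries, with $1/2\le\alpha<1$. We give a method whose R-linear rate per projection is at most $(1-\alpha)^c$ for almost every point, where $c>0$ depends only on the dimension and the number of sets. A single method is R-superlinear for almost every point whenever the boundaries are $C^{1,\alpha}$ for all $\alpha<1$.

This threshold is exact in dimension at least three. For every $\alpha\in[1/2,1)$ and every method, even a randomized one that uses generalized Jacobians, there are a $C^{1,\alpha}$ set and a half-space, meeting transversally, on which the rate is at least $(1-\alpha)^C$ for a set of points of positive measure. Here $C$ is an absolute constant. Only projections are counted, not arithmetic operations.

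*MSC:* 90C25, 90C53, 90C60, 52A20

*Keywords:* Projections; Superlinear convergence; Generalized Jacobian; Oracle complexity

## 1. Introduction

Consider closed convex sets $E_1,\dots,E_n\subset\mathbb R^m$ with a common interior point. Write $E$ for their intersection and $x^*=P_E(p)$ for the point of $E$ nearest to a given $p\in\mathbb R^m$.

**Problem 1.** How fast can $x^*$ be approximated, for Lebesgue almost every $p$, by a method that sees the sets only through the maps $P_{E_i}$?

A *call* is one evaluation of one $P_{E_i}$. A *method* knows $p$, chooses its calls adaptively, and may compute freely between calls. If $x_j$ is its estimate after $j$ calls, its *rate* is

$$\limsup_{j\to\infty}\|x_j-x^*\|^{1/j}.$$

Rate zero means R-superlinear convergence. We say that $E_i$ is of class $C^{1,\alpha}$ if its outer unit normal $\nu_i$ is unique and locally $\alpha$-Hölder on $\partial E_i$.

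The classical methods of Dykstra [6] and Han [9] converge for all convex sets, but in general not superlinearly. Stošić, Xavier and Dodig [17] proposed a semi-smooth Newton method, in which each set reports a projection and a generalized Jacobian to a central node. Their aim was superlinear convergence for arbitrary closed convex sets in the generic case. They proved that the Newton matrix is invertible when the active normals are independent.

Their proof uses second derivatives of the boundaries, and the Newton theory of [14] needs semismooth projections. A projection need not even be directionally differentiable [16,1]. Such examples leave Problem 1 open, because they concern exceptional points. So do the worst-case lower bounds of Nemirovski and Yudin [12], in which the whole instance is adversarial.

There are reasons to expect that a typical $p$ is easier. The map $P_E$ is differentiable almost everywhere, and generic semialgebraic convex programs satisfy second-order conditions [3]. Superlinear methods are also known for finding some point of an intersection [13,2], for sharp semismooth problems [4], and for nonsmooth minimization with higher-order models [8].

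We show that the answer is governed by the Hölder exponent of the normals. For sets of class $C^{1,\alpha}$ with $1/2\le\alpha<1$, and for $m\ge3$, $n\ge2$, the best rate that can be guaranteed for almost every $p$ lies between

$$(1-\alpha)^{C}\qquad\text{and}\qquad(1-\alpha)^{c(m,n)}.$$

Thus no method attains the aim of [17] for all convex sets, or even for all sets of class $C^{1,0.999}$ with independent normals. The aim is attained for sets that are $C^{1,\alpha}$ for every $\alpha<1$, without Jacobians or independence of normals.

The upper bound rests on a quantitative substitute for Alexandrov's theorem, in the spirit of Dorronsoro [5]. Its proof uses a discrete form of Eldan's stochastic localization [7] and Kakutani's martingale argument [11]. The idea of projecting onto the accumulated supporting half-spaces is taken from Pang [13].

## 2. Problem reformulation

In Sections 2 and 3 the sets are of class $C^{1,\alpha}$ with $\alpha\ge1/2$, and $p\notin E$.

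A *type* consists of a nonempty set $I\subset\{1,\dots,n\}$ and a splitting of the coordinates $x=(\xi,y)\in\mathbb R^d\times\mathbb R^{|I|}$. There are finitely many types. Given one, write $p=(v,p'')$, $x^*=(\xi^*,y^*)$ and $E_I=\bigcap_{i\in I}E_i$. Define

$$h(\xi)=\min\{\tfrac12\|(\xi,y)-p\|^2:(\xi,y)\in E_I\}=g(\xi)-\langle v,\xi\rangle+\tfrac12\|v\|^2.\tag{1}$$

The function $g:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is closed, proper and $1$-strongly convex. It depends on $p''$ but not on $v$.

**Lemma 1.** *There is a type, called correct, with the following properties.*

- *We have $x^*=P_{E_I}(p)$, and the $y$-components of $\nu_i(x^*)$, $i\in I$, are independent.*
- *Near $\xi^*$ the minimum in (1) is attained at $y=\psi(\xi)$, where $\psi$ is $C^{1,\alpha}$ and $(\xi,\psi(\xi))\in\bigcap_{i\in I}\partial E_i$.*

*In particular, $g$ is $C^{1,\alpha}$ near $\xi^*$.*

**Proof.** The normal cone of $E$ is the sum of those of the $E_i$. By Carathéodory's theorem,

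$$p-x^*=\sum_{i\in I}\lambda_i\nu_i(x^*),\qquad\lambda_i>0,\tag{2}$$

with independent normals. Choose the coordinates $y$ so that the $y$-components of these normals are independent. The implicit function theorem gives $\psi$.

By continuity, for $\xi$ near $\xi^*$ the vector $p''-\psi(\xi)$ is a positive combination of the $y$-components of $\nu_i(\xi,\psi(\xi))$. This is the optimality condition in (1). □

**Lemma 2.** *Fix a correct type and $C>0$. Let $\delta$ be small enough, and let $(\xi,\tilde y)$ be within $C\delta$ of $x^*$. Then $6mn$ calls give $\psi(\xi)$ and $h(\xi)$ with error at most $\delta^{5/2}$. For each $i\in I$, they also give a half-space supporting $E_i$ at a point within $O(\delta)$ of $x^*$.*

**Proof.** Put $\bar x=(\xi,\psi(\xi))$ and $\tilde x=(\xi,\tilde y)$, and suppose that $\|\tilde x-\bar x\|=o(\tau)$. Move $\tilde x$ by $\pm\tau$ along each coordinate axis, and project these $2m$ points onto $E_i$.

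One of the points violates the supporting inequality of $E_i$ at $\bar x$. Its projection therefore gives a tangent hyperplane at a point within $O(\tau)$ of $\bar x$. This hyperplane passes within $O(\tau^{3/2})$ of $\bar x$.

Solve the $|I|$ hyperplane equations for $y$, keeping $\xi$ fixed. The system is uniformly invertible, so the new error is $O(\tau^{3/2})$. Do this three times, with $\tau=\delta^{0.9},\delta^{1.3},\delta^{1.9}$. The final error is $O(\delta^{2.85})$. □

## 3. A Newton algorithm with ellipsoidal frames

Fix an integer $N\ge N_0$, where $N_0=N_0(m)\ge16$ is large. Let $\mathbb B$ be the unit ball, and put

$$\varepsilon_k=N^{-2k},\qquad S_k=\{h\le\min h+\varepsilon_k\},\qquad\rho=32d.$$

A *frame of level $k$* is an ellipsoid $z+A\mathbb B$ such that

$$z+A\mathbb B\subset S_k\subset z+\rho A\mathbb B.$$

We pass from level $k$ to level $k+1$ using values of $h$ on $z+\rho A\mathbb B$, computed with error at most $N^{-3}\varepsilon_k$.

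Fix a finite set $Z\subset3\mathbb B$ and $\delta_0>0$ such that any convex function within $2\delta_0$ of $\|\cdot\|^2$ on $Z$ is within $1/10$ of it on $2\mathbb B$. These exist because convergence of convex functions on a dense set is locally uniform [15, Theorem 10.8].

**Newton step.** Interpolate $h$ by a quadratic $q$ at the image in $z+A\mathbb B$ of a fixed unisolvent subset of $\mathbb B$. If $q$ is strictly convex, write

$$q(z'+A'\zeta)=\min q+\varepsilon_{k+1}\|\zeta\|^2.$$

Accept $z'+\frac12A'\mathbb B$ if $z'+3A'\mathbb B\subset z+\rho A\mathbb B$ and the computed values of $h$ on $z'+A'Z$ are within $\delta_0\varepsilon_{k+1}$ of $q$.

**Grid step.** If the Newton step is not accepted, use coordinates in which the frame is $\mathbb B$. Evaluate $h$ at the points in $\rho\mathbb B$ of a cubic grid whose cells have diameter $1/(16N^2)$. Keep the points whose computed value is within $\varepsilon_{k+1}/2$ of the smallest one. Return the ellipsoid of largest volume in their convex hull.

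Call level $k$ *flat* if, for some $z_0$, $h_0$ and invertible $A_0$,

$$\big|h(z_0+A_0\zeta)-h_0-\varepsilon_k\|\zeta\|^2\big|\le N^{-3}\varepsilon_k\qquad(\|\zeta\|\le2).\tag{3}$$

**Lemma 3.** *These steps return a frame of level $k+1$. They use $O_d(N^{2d})$ values of $h$, and only $O_d(1)$ values if level $k$ is flat.*

**Proof.** If the Newton step is accepted, then $|h-q|\le\varepsilon_{k+1}/10$ on $z'+2A'\mathbb B$. By convexity,

$$z'+\tfrac12A'\mathbb B\subset S_{k+1}\subset z'+2A'\mathbb B.$$

For the grid step, let $S'=\{h\le\min h+\varepsilon_{k+1}/8\}$. By convexity, $S'$ contains a translate of $S_{k+1}/8$, and also a ball of radius $1/(8N^2)$ with some centre $z_1$. All grid points of $S'$ are kept, and all kept points lie in $S_{k+1}$.

Every point of $(z_1+S')/2$ lies in a grid cell contained in $S'$. So the convex hull of the kept points contains a translate of $S_{k+1}/16$. By John's theorem [10], this hull lies in the $d$-fold dilate of its largest ellipsoid. Hence $S_{k+1}$ lies in the $32d$-fold dilate.

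Finally, assume (3) and work in its coordinates $\zeta$. Then $\frac12\mathbb B\subset S_k\subset2\mathbb B$, so the semi-axes of the frame lie between $1/(2\rho)$ and $2$. The coefficients of $q-h_0-\varepsilon_k\|\zeta\|^2$ are therefore $O_d(\varepsilon_{k+1}/N)$. For large $N_0$, it follows that $z'+3A'\mathbb B\subset(4/N)\mathbb B\subset S_k$ and that the test is passed. □

A *run* starts from a frame of level $k$ and an estimate $\tilde y$ of $y^*$, and repeats these steps. At level $k$ it computes values by Lemma 2 with $\delta=N^{-k}$. It then replaces $\tilde y$ by the computed value of $\psi$ at the new centre. If $d=0$, only $\tilde y$ is updated.

The type and the starting data are unknown, so we use restarts. Fix a dense sequence in $\mathbb R^m$.

**Algorithm $\mathcal A_N$.** In epoch $r=1,2,\dots$ do the following.

1. Project the first $2^r$ points of the sequence onto every $E_i$.
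2. For each type, find the largest $k\le r$, if there is one, for which these answers certify a frame of level $k$ and an estimate with $\|\tilde y-y^*\|\le N^{-k}$. This means that both are valid for the problem of projecting onto $E_I$, for all closed convex sets consistent with the answers.
3. Start a run from these data. Stop it after $2^r$ calls, or when a step is undefined.

At all times, the estimate $x_j$ is the projection of $p$ onto the intersection of all supporting half-spaces found so far. Runs of incorrect type only add valid half-spaces.

## 4. Main theorem

**Theorem 1.** *Let $1/2\le\alpha<1$.*

*(a) There are $c=c(m,n)>0$ and a deterministic method with the following property. If $E_1,\dots,E_n$ are of class $C^{1,\alpha}$ and have a common interior point, then its rate is at most $(1-\alpha)^c$ for almost every $p$.*

*(b) Let $m\ge3$ and $\eta>0$. There are a unit cube, a half-space $E_2$, and a random closed convex set $E_1$ of class $C^{1,\alpha}$ with the following properties. The two sets have a common interior point, and their normals are never parallel. For every measurable method, for almost every $E_1$, and for all $p$ in the cube outside a set of measure at most $\eta$,*

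$$\liminf_{j\to\infty}\|x_j-x^*\|^{1/j}\ge(1-\alpha)^C,$$

*where $C$ is an absolute constant. This remains true if each call returns the germ of $P_{E_i}$ at the chosen point. For randomized methods it holds with probability one.*

The germ determines Clarke's generalized Jacobian and all derivatives that exist.

**Corollary 2.** *One deterministic method converges R-superlinearly for almost every $p$ whenever the sets have a common interior point and are of class $C^{1,\alpha}$ for every $\alpha<1$.*

We prove (a) and the corollary here, and (b) in Section 5.

### 4.1. Auxiliary lemma

**Lemma 4.** *For each $d\ge1$ there is an integer $J$ with the following property. Let $N\ge2$ and $1-\alpha\le N^{-8J}$, and let $g$ be closed, proper and $1$-strongly convex on $\mathbb R^d$. Consider those $v$ for which $g$ is $C^{1,\alpha}$ near the minimizer of $h=g-\langle v,\cdot\rangle$. For almost every such $v$, the levels that are not flat have upper density at most $N^{-2d}$.*

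**Proof.** Put $\Lambda=N^J\ge4$ and $\beta=2/\alpha-2$, so that $\beta\le\Lambda^{-7}$. Constants hidden in $\lesssim$ depend only on $d$. The constants $c,C$ may depend on all the fixed data. Write

$$\delta^2F(z;\Delta)=F(z+\Delta)+F(z-\Delta)-2F(z).$$

*Step 1: localization.* The conjugate $u=g^*$ has a $1$-Lipschitz gradient. Let $v_0$ be one of the points considered. Near $v_0$ we have $v=\nabla g(\nabla u(v))$, and so

$$u(v')-u(v)-\langle\nabla u(v),v'-v\rangle\ge\tfrac12\|\nabla u(v')-\nabla u(v)\|^2\ge c\|v'-v\|^{2+\beta}.$$

Add to $u$ the squared distance to a small open ball $B_0$ about $v_0$. The new function, still called $u$, has a Lipschitz gradient and is unchanged on $B_0$. It satisfies $\delta^2u(v;\Delta)\ge c\|\Delta\|^{2+\beta}$ for all $v$ and all $\|\Delta\|\le1$. It suffices to treat almost every $v\in B_0$.

The standard normal density dominates a multiple of $(1-|t|)_+$. Integrating the second derivative of $u$ along lines therefore gives

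$$\int\nabla^2u\,d\mathcal N(\mu,\Sigma)\succeq c\tau^\beta I\qquad\text{if }\Sigma\succeq\tau^2I,\ \tau\le1.\tag{4}$$

*Step 2: a Gaussian martingale.* Fix $i\in\{0,\dots,J-1\}$ and put $s_j=2^{12}\varepsilon_{i+Jj}$, so that $s_{j+1}=\Lambda^{-2}s_j$. Let $\Gamma_0,\Gamma_1,\dots$ be independent standard Gaussian vectors. Starting from $\mu_0=0$ and $\Sigma_0=I$, define

$$H_j=\int\nabla^2u\,d\mathcal N(\mu_j,\Sigma_j),\qquad\Sigma_{j+1}^{-1}=4\Sigma_j^{-1}+H_j/s_{j+1},$$

$$\mu_{j+1}=\mu_j+(\Sigma_j-\Sigma_{j+1})^{1/2}\Gamma_j.$$

Let $\mathbb E_j$ denote expectation given $\Gamma_0,\dots,\Gamma_{j-1}$. The matrix $\Sigma_{j+1}$ is known at time $j$, so the measures $\mathcal N(\mu_j,\Sigma_j)$ form a martingale. Hence $H_j$ is a martingale, and $v=\lim\mu_j$ has law $\mathcal N(0,I)$. Since $\Sigma_{j+1}\preceq\Sigma_j/4$,

$$\|\Sigma_j^{-1/2}(v-\mu_j)\|\le Y_j:=\sum_{l\ge0}2^{-l}\|\Gamma_{j+l}\|.$$

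Also $\Sigma_j^{-1}\preceq C\Lambda^{2j}I$, so (4) gives

$$H_j\succeq c\Lambda^{-\beta j}I.\tag{5}$$

*Step 3: the Hessians rarely change.* Put

$$R_j=H_j^{-1/2}H_{j+1}H_j^{-1/2},\qquad\gamma_j=1-\mathbb E_j(\det R_j)^{1/(2d)}.$$

Then $\mathbb E_jR_j=I$. Consider the list formed by the eigenvalues of $R_j$ and $d$ ones. Its arithmetic mean exceeds its geometric mean by at least $\|R_j^{1/2}-I\|^2/(2d)$, as one sees by replacing a pair $r,1$ with $\sqrt r,\sqrt r$. Thus $\mathbb E_j\|R_j^{1/2}-I\|^2\le2d\gamma_j$. By Cauchy–Schwarz,

$$a_j:=\mathbb E_j\|R_j-I\|\lesssim\sqrt{\gamma_j}.$$

The process $(\det H_j)^{1/(2d)}/\prod_{l<j}(1-\gamma_l)$ is a nonnegative martingale, so it is almost surely bounded. Write $\operatorname{av}$ for the upper limit of Cesàro means. From (5) we obtain, almost surely,

$$\operatorname{av}\gamma_j\le\beta\log\Lambda\le\Lambda^{-6},\qquad\operatorname{av}a_j\lesssim\Lambda^{-3}.$$

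The variables $\log^+\|R_j\|$ have conditional means at most $a_j$ and bounded second moments. By the martingale strong law, $\operatorname{av}\log^+\|R_j\|\lesssim\Lambda^{-3}$. Moreover,

$$\log^+\|R_j^{-1}\|\le d\log^+\|R_j\|-\log\det R_j.$$

The last term telescopes and is controlled by (5). So $\ell_j=\|\log R_j\|$ satisfies $\operatorname{av}\ell_j\lesssim\Lambda^{-3}$.

Let $w_j$ be the least number $w\ge2$ with $\Sigma_j^{-1}\preceq wH_j/s_j$. The recursion gives

$$w_{j+1}\le e^{\ell_j}\max\{2,1+w_j/4\}.$$

The right side is at most $e^{\ell_j}w_j$, and at most half of that if $w_j>4$. Taking logarithms and summing shows that $\{j:w_j>4\}$ has upper density $\lesssim\Lambda^{-3}$.

Call $j$ *regular* if

$$w_j\le4,\qquad\ell_{j-1}\le\log2,\qquad a_j\le\Lambda^{-2},\qquad Y_j\le\tfrac12\sqrt{\log\Lambda}.$$

The sequence $Y_j$ is stationary and ergodic, and $\mathbb Ee^{Y_0^2/16}\le2^{d/2}$ by Jensen's inequality. Altogether, the irregular indices almost surely have upper density $\lesssim\Lambda^{-1/64}$.

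*Step 4: large regular indices give flat levels.* For regular $j$, put

$$U(z)=u(\mu_j+\Sigma_j^{1/2}z)/s_j,\qquad H=\Sigma_j^{1/2}H_j\Sigma_j^{1/2}/s_j,\qquad S=\Sigma_j^{-1/2}\Sigma_{j+1}\Sigma_j^{-1/2}.$$

The first two conditions give $I/4\preceq H\preceq2I$ and $S\preceq4\Lambda^{-2}I$. Let $U_1=U*\mathcal N(0,S)$. The third condition gives

$$\int\|\nabla^2U_1-H\|\,d\mathcal N(0,I-S)\le2\Lambda^{-2}.$$

Let $z_v=\Sigma_j^{-1/2}(v-\mu_j)$ and $D=z_v+2\mathbb B$. By the fourth condition, the density in this integral is $\gtrsim\Lambda^{-1}$ on $D$. Two applications of Poincaré's inequality give a quadratic $q$ with Hessian $H$ such that $\int_D|U_1-q|\lesssim\Lambda^{-1}$.

Convexity and Gaussian integration by parts give $0\le U_1-U\le\operatorname{tr}(S\nabla^2U_1)$. Hence $\int_D|U-q|\lesssim\Lambda^{-1}$.

Translate $z_v$ to $0$, and subtract from $U$ and $q$ the affine part of $q$. The convex function $U$ now has bounded $L^1$ norm on $2\mathbb B$, so it has a bounded Lipschitz constant on $\frac32\mathbb B$. Consequently,

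$$\delta:=\sup_{\mathbb B}|U-q|\lesssim\Lambda^{-1/(d+1)},\qquad q(z)=\tfrac12\langle Hz,z\rangle.$$

If $v\in B_0$ and $j$ is large, this estimate also holds for the unmodified $u$, which we use from now on.

Let $\|\xi\|\le1/16$ and $\delta<1/32$. Comparing the unit sphere with the origin shows that the suprema defining $U^*(\xi)$ and $q^*(\xi)$ are attained in $\mathbb B$. So $|U^*-q^*|\le\delta$ on $\frac1{16}\mathbb B$, which contains $\{q^*\le4\cdot2^{-12}\}$.

Up to an affine change of variable and an additive constant, $s_jU^*$ is $h$. Therefore level $i+Jj$ is flat if $2^{12}\delta\le N^{-3}$. For $J$ large in terms of $d$, this inequality holds for all $N\ge2$, and the density bound of Step 3 is at most $N^{-2d}$. The argument applies to each residue $i$, and $v$ has a positive density on $\mathbb R^d$. □

**Proof of Theorem 1(a).** If $p\in E$, then every $x_j$ equals $p$. Let $p\notin E$, and take $J$ valid for all $d\le m$. Assume first that $N\ge N_0$ and $1-\alpha\le N^{-8J}$.

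Apply Lemma 4 to each type and each $p''$. By Lemma 1 and Fubini's theorem, for almost every $p$ its conclusion holds for a correct type. Fix such a point and type.

We claim that the starting levels for this type tend to infinity. Sets consistent with the answers of epoch $r$ converge to the $E_i$ as $r\to\infty$, because their projections are $1$-Lipschitz and converge on a dense set. Since there is a common interior point, their intersections converge to $E_I$, and the projections of $p$ converge as well.

For fixed $k$, the set $S_k$ is the $\xi$-image of the intersection of $E_I$ with the ball about $p$ of radius $(\|p-x^*\|^2+2\varepsilon_k)^{1/2}$. The corresponding sets therefore converge to $S_k$ in the Hausdorff metric. So the John ellipsoid of $S_k$ shrunk by one half, together with $\tilde y=y^*$, is eventually certified. This proves the claim.

By strong convexity, all points evaluated at level $k$ are within $O(N^{-k})$ of $\xi^*$. Thus Lemmas 2 and 3 apply throughout every late run. For large $K$, reaching level $K$ costs at most

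$$O_{m,n}\big(K+N^{2d}\,\#\{k\le K:k\text{ is not flat}\}\big)=O_{m,n}(K)$$

calls. The same bound is immediate if $d=0$. The epochs grow geometrically, so for large $j$ some run has reached a level $K\ge c_1(m,n)j$ after $j$ calls in total.

Put $\delta=N^{-K}$. For each $i\in I$, the estimate $x_j$ lies in a half-space supporting $E_i$ within $O(\delta)$ of $x^*$. The normal of this half-space is within $O(\delta^{1/2})$ of $\nu_i(x^*)$. Since $\|x_j-p\|\le\|x^*-p\|$, equation (2) gives

$$\|x_j-x^*\|^2\le2\langle p-x^*,x_j-x^*\rangle\le O(\delta)+O(\delta^{1/2})\|x_j-x^*\|.$$

Hence the rate of $\mathcal A_N$ is at most $N^{-c_1/2}$.

Now take $N=\lfloor(1-\alpha)^{-1/(8J)}\rfloor$ if this is at least $N_0$. Otherwise take $N=N_0$. In that case every step costs $O_{m,n}(1)$ calls, and Lemma 4 is not needed. In both cases $N\ge(1-\alpha)^{-1/(16J)}$, which proves (a). □

**Proof of Corollary 2.** Interleave the algorithms $\mathcal A_{N_l}$ with $N_l=N_0^{4^l}$, $l\ge1$. Give the $l$-th one a share $2^{-l}$ of the calls, and pool all half-spaces. The rate is at most $N_0^{-c_12^{l-1}}$ for every $l$. □

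## 5. Sets on which no method is superlinear

It suffices to prove Theorem 1(b) in $\mathbb R^3$ and multiply the sets by $\mathbb R^{m-3}$. We take

$$E_1=\{(\xi,y,t):t\ge f(\xi,y)\},\qquad E_2=\{(\xi,y,t):y\ge0\},$$

and construct $f$ through its conjugate $\Phi(v,w)$. At every scale, random bits perturb both the curve $\partial E_1\cap\partial E_2$ and the normal of $E_1$ along it. A call sees finer scales only if it is made very close to the normal line of $E_1$ at $x^*$.

Let $M$ be the least integer exceeding both $9(1-\alpha)^{-2}$ and a large absolute constant. Put $\kappa=M^{-1/2}$, so that $M^{3\kappa}\le2$. Choose $a>0$ with $a/\kappa$ small in terms of $\eta$, and set

$$t_k=M^{-k},\qquad\omega_k=t_k^{1-\kappa},\qquad e_k=at_k^{2+\kappa}.$$

The sequences $e_k/\omega_k$ and $e_k/\omega_k^2$ decrease, and

$$\omega_{k+1}\le2\omega_k/M,\qquad e_{k+1}\le e_k(\omega_{k+1}/\omega_k)^2\le2e_{k+1}.\tag{6}$$

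In this section the constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in the bits.

For $k\ge1$, place independent fair bits in $\{0,1\}$ at the points of $t_k\mathbb Z$. Let $b_k(v)$ be their piecewise linear interpolant, and let $Q_k(v)$ be the piecewise linear interpolant of $v^2/2$ on the same grid. Define

$$G=8a\sum_{k\ge1}t_k^\kappa Q_k,\qquad\theta_k=\sum_{l=1}^ke_lb_l,\qquad\varphi_k=\sum_{l=1}^k\omega_lb_l.$$

Let $\theta$ and $\varphi$ be the limits, and put $u=G+\theta$. Splitting the sum at level $k$ shows that $\varphi$ and every $\varphi_l$ satisfy

$$|\varphi_l(v)-\varphi_l(v')|=O(\omega_k/\kappa)\qquad\text{if }|v-v'|\le10t_k.\tag{7}$$

In particular, they are uniformly $(1-\kappa)$-Hölder.

Put $\chi_0(\zeta)=\zeta^2/2$, and $\chi_k(\zeta)=\sqrt{1+\zeta^2}-1$ for $k\ge1$. Finally, define

$$T_k(v,w)=G(v)+\theta_k(v)-3e_{k+1}+e_k\chi_k\!\left(\frac{w-\varphi_k(v)}{\omega_k}\right),\qquad\Phi=\sup_{k\ge0}T_k,\qquad f=\Phi^*.$$

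### 5.1. Auxiliary lemmas

**Lemma 5.**

*(i) The functions $T_k-G/2$ and $\Phi-G/2$ are finite and convex.*

*(ii) Put $r=|w-\varphi_k(v)|/\omega_{k+1}$. At $(v,w)$ we have $\sup_{l>k}T_l\le T_k+(r+7)e_{k+1}$. If $r\ge10$, then $\sup_{l>k}T_l<T_k$.*

*(iii) We have $\Phi(v,w)\ge u(v)$, with equality at $w=\varphi(v)$. If $k\ge1$ and $|w-\varphi(v)|\le30\omega_k$, then $\Phi(v,w)-u(v)=O(e_k)$.*

**Proof.** (i) For $|\tau|\le1$, the function

$$G/2+\theta_k-\tau(e_k/\omega_k)\varphi_k\tag{8}$$

is convex. Indeed, its part of level $l$ is $4at_l^\kappa Q_l$ plus $b_l$ times a coefficient of size at most $2e_l$. The second differences of this part on its grid are at least $4e_l-4e_l=0$.

For $k\ge1$, the function $\chi_k$ is a supremum of affine functions with slopes in $[-1,1]$, so $T_k-G/2$ is convex. The case $k=0$ is clear. Finiteness follows from (ii).

(ii) For $l>k$, the bound $\chi_l(\zeta)\le|\zeta|$ gives

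$$T_l-G-\theta_k\le(r+4)e_{k+1}.$$

Since $\chi_k\ge0$, the first claim follows. At $r=10$, (6) gives $e_k\chi_k\ge40e_{k+1}$. By convexity, $e_k\chi_k\ge4re_{k+1}$ for $r\ge10$, and then $4r-3>r+4$.

(iii) Since $T_l\to u$, we have $\Phi\ge u$. Let $|w-\varphi(v)|\le30\omega_k$. For $l\le k-2$ we have $|w-\varphi_l(v)|\le\frac32\omega_{l+1}$. Then (6) and $\chi_l(\zeta)\le\zeta^2/2$ give

$$T_l-u\le(-3+\tfrac94)e_{l+1}<0.$$

For $l\ge k-1$ we have $|w-\varphi_l(v)|\le32\omega_k$, so $T_l-u\le O(e_k)$. Here we use the quadratic bound on $\chi_l$ if $l=k-1$, and the linear bound otherwise. Letting $k\to\infty$ gives the equality at $w=\varphi(v)$. □

**Lemma 6.** *The function $f$ is finite, and its gradient is locally $\alpha$-Hölder.*

**Proof.** The function $\Phi\ge T_0$ grows quadratically, so $f$ is finite. Put $\gamma=(2+\kappa)/(1-\kappa)$, so that $e_l=a\omega_l^\gamma$. We show that for $V=(v,w)$ and $\Delta=(\Delta v,\Delta w)$ with $\|\Delta\|\le1$,

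$$\delta^2\Phi(V;\Delta)\ge c\|\Delta\|^\gamma,\qquad c=c(M,a)>0.\tag{9}$$

This implies that $\Phi$ is strictly convex, so $f$ is $C^1$. It also implies that subgradients $X,X'$ at nearby points $V,V'$ satisfy $\langle X-X',V-V'\rangle\ge c'\|V-V'\|^\gamma$. Hence $\nabla f$ is locally Hölder with exponent $1/(\gamma-1)\ge1-3\kappa\ge\alpha$.

We have $0\le Q_k-v^2/2\le t_k^2/8$. Using the level with $t_k\le|\Delta v|\le t_{k-1}$ gives

$$\delta^2\Phi\ge\tfrac12\delta^2G\ge c|\Delta v|^{2+\kappa}.$$

Let $L\ge1$ be a common Hölder constant of the $\varphi_k$. The last inequality proves (9) if $|\Delta w|\le2L|\Delta v|^{1-\kappa}$.

Otherwise, choose $l\ge1$ with $\omega_l\le|\Delta w|/2<\omega_{l-1}$. It suffices to prove $\delta^2\Phi\ge ce_l$. Let $\zeta_k$ and $\zeta_k^+$ be the values of $(w-\varphi_k(v))/\omega_k$ at $V$ and $V+\Delta$. Then $|\zeta_k^+-\zeta_k|\ge\omega_l/\omega_k$. The convexity of (8) gives

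$$\delta^2T_k(V;\Delta)\ge e_k\big[\chi_k(\zeta_k^+)-\chi_k(\zeta_k)-\chi_k'(\zeta_k)(\zeta_k^+-\zeta_k)\big].$$

Suppose that $k\le l$, and that either $k=0$ or $|\zeta_k|\le11$. Then the right side is at least $c_0e_k(\omega_l/\omega_k)^2\ge c_0e_l$, with $c_0>0$ absolute. There are two cases.

- Suppose that $\Phi(V)=T_k(V)$ for some $k\le l$. If $k\ge1$, then Lemma 5(ii) at level $k-1$ gives $|\zeta_k|\le11$. Hence $\delta^2\Phi\ge\delta^2T_k\ge c_0e_l$.
- Suppose that $\Phi(V)=\sup_{k>l}T_k(V)$. Then Lemma 5(ii) gives $|\zeta_l|\le1$ and $\Phi(V)\le T_l(V)+17e_{l+1}$. Hence $\delta^2\Phi\ge c_0e_l-34e_{l+1}\ge c_0e_l/2$. □

The normals of $E_1$ are multiples of vectors $(v,w,-1)$, so they are never parallel to the normal $(0,-1,0)$ of $E_2$. The two sets clearly have a common interior point.

Let $p\in[0,1]\times[-2,-1]^2$. By Lemma 5(iii), the function $g=f(\cdot,0)$ equals $u^*$. Let $(\xi^*,g(\xi^*))$ be the projection of $(p_1,p_3)$ onto the epigraph of $g$. With $v^*=g'(\xi^*)$, we have

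$$p_1=\xi^*+\lambda^*v^*,\qquad\lambda^*=g(\xi^*)-p_3\ge1-u(0)\ge\tfrac12.\tag{10}$$

The slopes of $u$ at $v$ are $O(a/\kappa)(1+|v|)$, and $\xi^*\in\partial u(v^*)$. Hence $|v^*|\le3$ and $\xi^*=O(a/\kappa)$.

Define $v_k^*$ in the same way, with $G+\theta_k$ in place of $u$. It depends only on $p$ and the bits of levels at most $k$.

**Lemma 7.** *We have $x^*=(\xi^*,0,g(\xi^*))$, $\nabla f(\xi^*,0)=(v^*,\varphi(v^*))$ and $v_k^*-v^*=o(t_k)$. For every choice of bits, the points $p$ of the cube for which $(M^kv^*)_k$ is not equidistributed modulo $1$ have measure at most $\eta$.*

**Proof.** Lemma 5(iii) gives $(\xi^*,0)\in\partial\Phi(v^*,\varphi(v^*))$, which is the formula for $\nabla f$. Moreover,

$$p-(\xi^*,0,g(\xi^*))=\lambda^*(v^*,\varphi(v^*),-1)+(\lambda^*\varphi(v^*)-p_2)(0,-1,0).$$

Both coefficients are positive, which identifies $x^*$.

The epigraphs of $u^*$ and $(G+\theta_k)^*$ are within Hausdorff distance $2e_{k+1}$. Adding the variational inequalities of the two projections shows that they differ by $O(\sqrt{e_{k+1}})=o(t_k)$. By (10), the same holds for $v_k^*-v^*$.

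Fix $p_3$. Then $\xi^*$ and $v^*$ are Lipschitz functions of $p_1$, and $\xi^*$ is nondecreasing. Differentiating (10) gives

$$1=(1+v^{*2})\frac{d\xi^*}{dp_1}+\lambda^*\frac{dv^*}{dp_1}.$$

The values of $v^*$ that fail equidistribution form a null set. On the preimage of a null set, $dv^*/dp_1=0$ almost everywhere, and so $d\xi^*/dp_1\ge1/10$ there. This preimage therefore has measure $O(a/\kappa)\le\eta$. □

Fix $p$. A bit of level $l$ at the point $it_l$ is *hidden at stage $k$* if $l>k$ and $|it_l-v_k^*|\le3t_{k+1}$. Let $\mathcal F_k$ be the $\sigma$-algebra that records all other bits. Given $\mathcal F_k$, the hidden bits are independent and fair. By Lemma 7, these $\sigma$-algebras increase from some deterministic index $k_0$ on.

By Lemma 5(ii), the hidden bits do not affect $\Phi$ outside the closed set

$$\Omega_k=\{(v,w):|v-v_k^*|\le4t_{k+1},\ |w-\varphi_k(v)|\le10\omega_{k+1}\}.$$

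For $z\in\mathbb R^3$, let $(\xi,y)$ be the first two coordinates of $P_{E_1}(z)$, and let $(v,w)=\nabla f(\xi,y)$. Whether or not $z\in E_1$,

$$z_1=\xi+\lambda v,\qquad z_2=y+\lambda w,\qquad\lambda=(f(\xi,y)-z_3)_+.\tag{11}$$

Call $z$ *deep at stage $k$* if $(v,w)\in\Omega_k$.

If $z$ is not deep, then changing the hidden bits leaves $\Phi$ unchanged near $(v,w)$. Since $\nabla f$ is continuous, it leaves $f$ unchanged near $(\xi,y)$, and hence $P_{E_1}$ unchanged near $z$. Thus $\mathcal F_k$ determines whether $z$ is deep at stage $k$. If it is not, $\mathcal F_k$ also determines the germ of $P_{E_1}$ at $z$.

Call $k$ *good* if $\operatorname{dist}(v_k^*,t_{k+1}\mathbb Z)\ge t_{k+1}/4$. This event belongs to $\mathcal F_k$.

**Lemma 8.** *Let $k$ be sufficiently large and good, and let $z$ be $\mathcal F_k$-measurable. Given $\mathcal F_k$, the probability that $z$ is not deep at stage $k+1$ is at least $1/4$.*

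**Proof.** Consider the grid interval of level $k+1$ containing $v_k^*$. The bits at its ends are hidden. Suppose that $z$ is deep at stage $k+1$ for two choices of the hidden bits, in which the end bits are $(0,0)$ and $(0,1)$ respectively. It suffices to derive a contradiction. Mark the quantities of the second choice by primes, and put

$$s=e_{k+1}/t_{k+1},\qquad(t,\omega,e)=(t_{k+2},\omega_{k+2},e_{k+2}).$$

Then $e/(\kappa t)\le\kappa s$ and $e/\omega=o(s)$.

For both choices we have $|v-v_k^*|\le5t$ and $|w-\varphi(v)|\le12\omega$. Apply the subgradient inequality for $(\xi,y)\in\partial\Phi(v,w)$ at the points $(v,w\pm\omega)$. By Lemma 5(iii),

$$y=O(e/\omega)=o(s).$$

Now apply it at $(v\pm t,\varphi(v\pm t))$. By (7) and Lemma 5(iii),

$$\pm\xi t\le u(v\pm t)-u(v)+O(e/\kappa).$$

So $\xi$ lies, up to $O(\kappa s)$, between the extreme slopes of $u$ on $[v_k^*-6t,v_k^*+6t]$.

This interval lies inside our grid interval, so the terms of $u$ of level at most $k+1$ are affine on it. Their total slope is larger by exactly $s$ for the second choice. The remaining terms have slope

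$$8av_k^*\sum_{l\ge k+2}t_l^\kappa+O(\kappa s).$$

Therefore

$$\xi'-\xi=s(1+O(\kappa)),\qquad y'-y=o(s).\tag{12}$$

Also $b_{k+1}(v)=0$ and $b'_{k+1}(v')\ge1/4-5/M$. By (7),

$$w'-w\ge(1/4-O(\kappa))\,\omega_{k+1}\ge\omega_{k+1}/5.\tag{13}$$

The two functions $\Phi$ differ by at most $4e_{k+1}=o(s)$, and so do their conjugates. The subgradient inequalities at $(\xi,y)$ and $(\xi',y')$ then show that the two values of $f$ in (11) differ by $v(\xi'-\xi)+o(s)$. Hence

$$\lambda'-\lambda=\vartheta v(\xi'-\xi)+o(s)\qquad\text{for some }\vartheta\in[0,1].$$

Subtract the two versions of the second equation in (11). With (13), this gives $\lambda'=O(s/\omega_{k+1})$, and so $\lambda'(v'-v)=o(s)$. The first equation now gives

$$(1+\vartheta v^2)(\xi'-\xi)=o(s),$$

which contradicts (12). □

**Proof of Theorem 1(b).** Fix $p$ and the random seed of the method. We may reveal $E_2$, so that all calls concern $E_1$. We also add a call at each estimate $x_j$, which doubles the number of calls. Let $z^{(1)},z^{(2)},\dots$ be the points called.

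For $j\ge1$, let $k_j$ be the first stage after $k_{j-1}$ at which $z^{(j)}$ is not deep. By induction, $k_j$ is a stopping time, and $z^{(j+1)}$ is $\mathcal F_{k_j}$-measurable on $\{k_j<\infty\}$.

At stage $k$, apply Lemma 8 to the point $z^{(j)}$ with $k_{j-1}\le k<k_j$. If $k$ is large and good, then $k+1\in\{k_1,k_2,\dots\}$ with conditional probability at least $1/4$.

On the event that $(M^kv^*)_k$ is equidistributed, Lemma 7 shows that the good stages have density $1/2$. By the martingale strong law, almost surely on this event the set $\{k_j\}$ has lower density at least $1/8$. Hence $k_j\le9j$ for all large $j$.

Suppose that $\|z-x^*\|\le t_k^3$. By Lemma 6, the corresponding $(v,w)$ is within $o(t_k)$ of $(v^*,\varphi(v^*))$. By Lemma 7 and the Hölder continuity of $\varphi$, the point $z$ is then deep at stage $k$, provided $k$ is large. Consequently,

$$\|z^{(j)}-x^*\|>t_{k_j}^3\ge M^{-27j}\qquad\text{for all large }j.$$

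For the original method, this gives

$$\liminf_{j\to\infty}\|x_j-x^*\|^{1/j}\ge M^{-54}\ge(1-\alpha)^C.$$

Fubini's theorem, applied to the bits, the point $p$ and the seed, and the last statement of Lemma 7 complete the proof. □

## 6. Applications

In the distributed scheme of [17], each node answers one call per round. Theorem 1 and Corollary 2 therefore also hold for communication rounds, with different constants, whenever the number of calls per round is bounded.

**Example 1.** The law of $E_1$ in Theorem 1(b) does not depend on the method. So one pair of sets defeats any countable family of methods. This applies to the semi-smooth Newton iteration of [17], started from every rational point, with a fixed measurable rule for choosing Jacobians. On a set of points $p$ of positive measure, none of these iterations converges superlinearly, although Condition 1 of [17] holds everywhere. There is no conflict with the invertibility theorem of [17], since our boundary is not twice differentiable.

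**Example 2.** Let $C_1,\dots,C_n$ be arbitrary closed convex sets with a common point, and let $r>0$. The sets $E_i=C_i+r\mathbb B$ are of class $C^{1,1}$ and have a common interior point. One projection onto $C_i$ gives one projection onto $E_i$. By Corollary 2, the nearest point satisfying all the constraints with tolerance $r$ can be computed superlinearly for almost every $p$. By Theorem 1(b), this can fail for $r=0$.

### 6.1. Conclusions

For convex sets with a common interior point in dimension at least three, a generic choice of $p$ does not by itself permit superlinear convergence. It does so when the normals are Hölder continuous of every order below one, and no fixed order below one is enough. As $\alpha\to1$ with $m$ and $n\ge2$ fixed, the number of correct digits that can be guaranteed per projection has exact order $\log\frac1{1-\alpha}$.

These statements are asymptotic, and we have not bounded the arithmetic at the central node. The best exponents in Theorem 1, and their dependence on $m$ and $n$, remain open.
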